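\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\TV}{\mathtt{TV}}
\newcommand{\KL}{\mathtt{KL}}
\newcommand{\softmax}{\mathtt{softmax}}
\newcommand{\pt}{\mathtt{prompt}}
\newcommand{\icl}{\mathtt{ICL}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\Np}{N_{\rm p}}
\newcommand{\Tp}{T_{\rm p}}
\newcommand{\htheta}{\hat\theta}

\title{Why Does Pretraining Generalize?\\
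A Short Proof of the Pretraining and Regret Bounds\\ for In-Context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhang, Yang, and Wang (2023) bound the total variation error of a
transformer pretrained by maximum likelihood on dependent tokens, and deduce a
regret bound for In-Context Learning (ICL). We revisit their theorem through
three questions: (a) How much probability theory does it need? (b) How much must
be known about the transformer? (c) Does a shorter proof lose anything? For (a),
one exponential moment inequality suffices. It follows from the convexity of the
exponential function, and it controls both the generalization error and the
approximation error. For (b), a crude Lipschitz bound and a bound on the logits
suffice. For (c), we recover the whole theorem, including the misspecified case
and the dependence on the mixing time. The proof also removes the term of order
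$n^{-1/4}$, where $n$ is the number of tokens, and the lower bound on the true
token probabilities. It uses no PAC-Bayes argument, ghost sample, coupling, or
imported concentration inequality.
\end{abstract}

\section{Introduction}

A pretrained language model can pick up a task from a few examples in its
prompt. \citet{zhang2023} explain this ability, called In-Context Learning
(ICL), in two parts. The true next-token distribution averages over a hidden
concept, so it has small regret. Pretraining brings the transformer close to
that distribution, so the transformer has small regret too.

Nearly all of the work is in the second part, their Theorem 5.3. It bounds the
total variation error of the pretrained model by an approximation error plus a
generalization error. Its proof first bounds the error on the training contexts,
using a ghost sample and a PAC-Bayes inequality. It then controls the likelihood
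of the best transformer with the Markov chain concentration inequality of
\citet{paulin2015}. Last, it passes from the training contexts to fresh ones
with a second PAC-Bayes inequality, again based on Paulin's result. We ask:
\textbf{(a)} How much of this probability theory is needed? \textbf{(b)} How
much must be known about the transformer? \textbf{(c)} Does a shorter proof lose
anything?

For \textbf{(a)}, we use one inequality (Proposition~\ref{prop:moment}). Up to a
small deviation, it says that
\[
  \text{training average of } f \;\le\; \text{population average of } e^{f}-1 .
\]
Let $\ell$ be the log-likelihood ratio of the truth to a transformer. The choice
$f=-\ell/2$ shows that a transformer with a small training loss has a small
\emph{population} error. The choice $f=\ell/b$, where $b$ bounds $\ell$ from
above, shows that the best transformer has a small training loss. The maximum
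likelihood estimator does at least as well on the training data, and the theorem
follows. The error on the training contexts never appears, so it never has to be
transferred to the population.

For \textbf{(b)}, we need the first choice of $f$ only on a finite net of
parameters. Only the logarithm of the size of the net matters, so one crude
estimate serves for every layer (Proposition~\ref{prop:net}).

For \textbf{(c)}, our inequality is elementary because it spaces tokens
$\tmix\log_2 n$ steps apart, where $\tmix$ is the mixing time and $n$ is the
number of tokens. This wastes a logarithm. However, the complexity of the
network enters our total variation bound under a square root, while it enters
the original bound linearly, and this saving pays for the logarithm. We thus
obtain Theorem 5.3 of \citet{zhang2023} in a sharper form
(Theorem~\ref{thm:pre}). Their regret bound, Theorem 6.2, follows in a few lines
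(Theorem~\ref{thm:icl}).

\section{Related Work}

\textbf{Pretraining of Transformers.} The model and the theorems are due to
\citet{zhang2023}, and \citet{hu2024} adapt their PAC-Bayes proof to
chain-of-thought prompting. The closest later result that we know is that of
\citet{yuksel2025} for finite-order Markov data. They bound the in-sample error,
and bound the out-of-sample error with an additional mixing term.
\citet{kavian2026} bound the expected cross-entropy gap at rate $n^{-1/2}$, using
the Donsker--Varadhan formula and concentration for Markov chains. Through
Pinsker's inequality such a rate gives only $n^{-1/4}$ in total variation.
\citet{kong2026} obtain fast rates when training uses only the last token of each
document, which makes the samples independent. Layerwise Lipschitz estimates for
transformers appear in \citet{edelman2022} and \citet{zhang2023}. Ours is a
coarser version of the same calculation.

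\textbf{Maximum Likelihood.} Applying Markov's inequality to the square root of
a likelihood ratio is classical \citep{barron1991,wong1995,tzhang2006}.
\citet{foster2024} and \citet{rohatgi2025} use it for next-token prediction,
with nets in the log-ratio distance like ours. That argument is short, but its
samples are whole trajectories, and it bounds a distance between trajectory laws.
\citet{shekhtman2025} add a localization step to obtain parameter recovery rates
in the number of tokens for well-specified models. Bounding moments of a bounded
log-likelihood ratio by its mean, as we do in Lemma~\ref{lem:moments}, is also
standard \citep{birge1998,grunwald2020}.

\textbf{Dependent Data.} Fast rates under mixing are usually obtained from a
Bernstein inequality for dependent variables \citep{alquier2013}, or by comparing
the sample with an independent one, following \citet{yu1994}.
\citet{lecestre2023} uses such a comparison on spaced subsamples to bound the
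Hellinger risk of $\rho$-estimators. We instead split a sum into interleaved
subsequences and recombine their exponential moments by convexity. This device
is due to \citet[Section 5]{hoeffding1963}; see also \citet{janson2004} and
\citet{ralaivola2010}. Like \citet{abeles2025}, we use mixing only to bound a
conditional mean given the distant past.

None of these devices is ours. Our contribution is to apply Hoeffding's device
directly to powers of the likelihood ratio, and to show that this alone gives the
probabilistic part of the theorem. It replaces the in-sample bound, the Bernstein
inequality, and the comparison with independent data on which the routes above
rely.

\section{Preliminary}

\textbf{Notation.} We write $[N]=\{1,\dots,N\}$. For distributions $p,q$ on a
finite set, $\TV(p,q)=\frac12\|p-q\|_1$ and $\KL(p\|q)=\EE_p\log(p/q)$. Points
with $p(x)=0$ are omitted from expectations under $p$. For a matrix $X$, the
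largest Euclidean norm of a row is $\|X\|_{\rm row}$, and the Frobenius norm is
$\|X\|_{\rm F}$. We also write
$\|A^\top\|_{1,2}=(\sum_j\|A_{j,:}\|_1^2)^{1/2}$. For a row vector $v$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:norms}
  \|vW\|_2\le\|v\|_2\|W\|_{\rm F},\qquad \|vA\|_1\le\|v\|_2\|A^\top\|_{1,2}.
\end{equation}

\textbf{Transformers.} We use the network of \citet{zhang2023}. A context $S$ of
any length $L$ enters as a matrix $X^{(0)}\in\RR^{L\times d}$ with one row per
token. Each of the $D\ge1$ layers has its own weights and maps $X$ to $X'$ by
\begin{align*}
  Y&=\Pi\Big[\sum_{i=1}^h\softmax\big(XW_i^Q(XW_i^K)^\top\big)XW_i^V+\gamma_1X\Big],\\
  X'&=\Pi\big[\mathtt{ReLU}(YA_1)A_2+\gamma_2Y\big].
\end{align*}
Here $\softmax$ acts on rows, and $\Pi$ projects each row onto the Euclidean unit
ball. The shapes are $W_i^Q,W_i^K\in\RR^{d\times d_h}$,
$W_i^V\in\RR^{d\times d}$, and $A_1,A_2^\top\in\RR^{d\times d_F}$. The alphabet
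has $d_y$ tokens, and the output is
\[
  \PP_\theta(\cdot\mid S)=\softmax\big(\mathbf 1^\top X^{(D)}A/(L\tau)\big),
  \qquad A\in\RR^{d\times d_y},\quad\tau\in(0,1].
\]
The parameter set $\Theta$ is defined by $\|A^\top\|_{1,2}\le B_A$ and, in every
layer and head,
\begin{gather*}
  |\gamma_1|,|\gamma_2|\le1,\quad \|A_1\|_{\rm F}\le B_{A,1},\quad \|A_2\|_{\rm F}\le B_{A,2},\\
  \|W_i^Q\|_{\rm F}\le B_Q,\quad \|W_i^K\|_{\rm F}\le B_K,\quad \|W_i^V\|_{\rm F}\le B_V.
\end{gather*}
As in the original work, all these bounds are at least $1$. The number of scalar
parameters is
\[
  d_\Theta=D\big(2+2dd_F+hd(2d_h+d)\big)+dd_y .
\]
By \eqref{eq:norms}, the logit vector has $\ell_1$-norm at most $B_A/\tau$, so any
two logits differ by at most $B_A/\tau$. Hence
\begin{equation}\label{eq:b}
  \PP_\theta(x\mid S)\ge e^{-b},\qquad\text{where } b=\log d_y+B_A/\tau\ge1 .
\end{equation}

\section{A Direct Analysis of Pretraining}\label{sec:pre}

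\subsection{Pretraining Data and Algorithm}

The data are $\Np$ independent copies $(S_t^i,x_{t+1}^i)_{t\in[\Tp]}$ of one
trajectory, and $n=\Np\Tp$. In \citet{zhang2023}, a trajectory draws a hidden
concept $z$ from a prior, then draws $x_{t+1}\sim\PP(\cdot\mid S_t,z)$ and sets
$S_{t+1}=(S_t,x_{t+1})$. We integrate out $z$ and use only three properties:
\begin{itemize}
  \item the contexts $S_1,S_2,\dots$ form a Markov chain;
  \item $x_{t+1}$ is the last token of $S_{t+1}$;
  \item given $S_1,\dots,S_t$, the token $x_{t+1}$ has law $\PP(\cdot\mid S_t)$.
\end{itemize}
These also hold for sliding windows of a finite-order Markov source. The chain
need not be stationary. The training and population averages are
\[
  \hE f=\frac1n\sum_{i=1}^{\Np}\sum_{t=1}^{\Tp}f(S_t^i,x_{t+1}^i),\qquad
  \EE_\cD G=\frac1{\Tp}\sum_{t=1}^{\Tp}\EE\,G(S_t).
\]
Pretraining returns a minimizer $\htheta\in\Theta$ of the cross-entropy
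$\hE[-\log\PP_\theta(x\mid S)]$.

Let $\tmix$ be any positive integer such that
\begin{equation}\label{eq:mix}
  \TV\big(\mathrm{Law}(S_{t+\tmix}\mid S_t=s),\,\mathrm{Law}(S_{t+\tmix}\mid S_t=s')\big)\le\tfrac12
\end{equation}
whenever $t+\tmix\le\Tp$ and $s,s'$ are possible values of $S_t$. The mixing time
in \citet{zhang2023} is the time needed to come within $1/4$ of the stationary
law from every state. It satisfies \eqref{eq:mix} by the triangle inequality. A
chain that retains its whole prefix has no stationary law, but $\tmix=\Tp$ always
satisfies \eqref{eq:mix}, so our theorem has content for such chains as well.

\subsection{Performance Guarantee}

\begin{assumption}\label{as:bounded}
There is a constant $R\ge1$ such that every possible context satisfies
$\|S\|_{\rm row}\le R$.
\end{assumption}
This is Assumption 5.1 of \citet{zhang2023}. A constant $R<1$ can be replaced by
$1$, which enlarges \eqref{eq:orig} below by at most the constant factor $1/R$.
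We set
\begin{gather*}
  \bar B=\tau^{-1}RhB_AB_{A,1}B_{A,2}B_QB_KB_V,\qquad \bar D=D^2d(d_F+d_h+d)+dd_y,\\
  \TV_\theta(S)=\TV\big(\PP(\cdot\mid S),\PP_\theta(\cdot\mid S)\big),\qquad
  \cA=\inf_{\theta\in\Theta}\EE_\cD\,\KL\big(\PP(\cdot\mid S)\,\|\,\PP_\theta(\cdot\mid S)\big),\\
  m=\min\big\{\Tp,\ 1+\tmix\lceil\log_2n\rceil\big\}.
\end{gather*}

\begin{theorem}[Pretraining Error]\label{thm:pre}
Let Assumption~\ref{as:bounded} hold and let $\delta\in(0,1)$. With probability
at least $1-\delta$,
\begin{equation}\label{eq:sharp}
  \EE_\cD\TV_{\htheta}^2\le4\cA+\frac mn\Big(20Dd_\Theta\log(3n\bar B)+3b\Big(5+\log\frac1\delta\Big)\Big).
\end{equation}
On the same event, $\EE_\cD\TV_{\htheta}=O(\Delta_{\rm pre})$, where
\begin{equation}\label{eq:orig}
  \Delta_{\rm pre}=\underbrace{\sqrt{\cA}+\Big(\frac{\tmix}n\Big)^{1/4}\log\frac1\delta}_{\text{approximation error}}
  +\underbrace{\sqrt{\frac{\tmix}n}\Big(\bar D\log(1+n\bar B)+\log\frac1\delta\Big)}_{\text{generalization error}}.
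\end{equation}
The implied constant is an absolute multiple of $(b+h/\bar D)^{1/2}$, and the
bound remains true without the middle term of \eqref{eq:orig}.
\end{theorem}

The bound $O(\Delta_{\rm pre})$ is Theorem 5.3 of \citet{zhang2023}. Their
Assumption 5.2, a lower bound $c_0$ on the true token probabilities, is not
needed here. The proof is in Appendix~\ref{app:pre}.

Our implied constant introduces no new dependence. The original $O(\cdot)$ hides
a dependence on $h$, since $\bar D$ does not count the heads; ours has none when
$h\le\bar D$. The original proof also hides a factor $\sqrt{b^*}$ in the middle
term, where
\[
  b^*=\log\max\{c_0^{-1},\,1+d_ye^{B_A/\tau}\}\ge b .
\]
For $\delta\le1/2$, our factor $\sqrt b$ can be confined to that same term, as we
show at the end of Appendix~\ref{app:pre}.

\section{ICL Regret of the Pretrained Model}\label{sec:icl}

In this section contexts are full prefixes. Let $\cD_\icl$ be the law of a
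sequence $(\tilde c_1,r_1,\dots,\tilde c_T,r_T)$ of covariates and single-token
responses, independent of the training data. The model predicts $r_t$ from
$\pt_{t-1}=(\tilde c_1,r_1,\dots,\tilde c_t)$. Fix a concept $z_*$.
\citet{zhang2023} use two descriptions of the prompts, and we allow either:
\begin{itemize}
  \item[(i)] every covariate and response is drawn from $\PP(\cdot\mid S,z_*)$,
  where $S$ is the preceding text (their Section 3);
  \item[(ii)] $\cD_\icl$ is arbitrary, and observing a covariate leaves the
  posterior of $z$ unchanged (as used in their Proposition 4.1).
\end{itemize}
Let $\PP_\icl$ be the law of $(\pt_{t-1},r_t)$ for $t$ uniform on $[T]$, and let
$\PP_\cD$ be the law of $S_t$ for $t$ uniform on $[\Tp]$.

\begin{assumption}\label{as:cover}
There are constants $c_0,\kappa>0$ such that $\PP(x\mid S,z)\ge c_0$ and
$\PP_\icl(S)\le\kappa\,\PP_\cD(S)$ for all $x$, $S$, and $z$.
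\end{assumption}
These are Assumptions 5.2 and 6.1 of \citet{zhang2023}. Let $\kappa'$ be the
least number such that
\begin{equation}\label{eq:cover}
  \PP_\icl(S,x)\le\kappa'\,\PP_\cD(S)\,\PP(x\mid S)\qquad\text{for all }S,x .
\end{equation}
Assumption~\ref{as:cover} gives $\kappa'\le\kappa/c_0$.

\begin{theorem}[ICL Regret]\label{thm:icl}
Let Assumptions~\ref{as:bounded} and~\ref{as:cover} hold, and let $z_*$ have
prior mass at least $e^{-\beta}$. On the event of Theorem~\ref{thm:pre},
\[
  \EE_{\cD_\icl}\Big[\frac1T\sum_{t=1}^T\log\frac{\PP(r_t\mid\pt_{t-1},z_*)}{\PP_{\htheta}(r_t\mid\pt_{t-1})}\Big]
  \le\frac\beta T+\kappa'(1+b)\,\EE_\cD\TV_{\htheta}
  =O\Big(\frac\beta T+\kappa b^*\Delta_{\rm pre}\Big).
\]
\end{theorem}

This is Theorem 6.2 of \citet{zhang2023}, and the proof is in
Appendix~\ref{app:icl}. The last expression treats $c_0$ as a constant. The
factor $1/c_0$ is absent in two cases. The original proof evaluates the responses
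as if they were drawn from $\PP(\cdot\mid\pt)$, and then $\kappa'\le\kappa$.
Alternatively, suppose that covariates have a fixed length and that
Assumption~\ref{as:cover} holds for sequences of $T+1$ examples. Summing it over
the last covariate of each prompt gives $\kappa'\le\kappa(T+1)/T\le2\kappa$.

\appendix

\section{Conclusion}

The pretraining guarantee of \citet{zhang2023} follows from two uses of one
exponential moment inequality, together with a net of parameters. Their regret
bound then follows from Bayes' rule. We have not revisited their separate results
on the decay of $\cA$ with depth, the limit of attention, the $\ell_2$ loss, or
perturbed prompts. Neither theorem depends on those results.

\section{Proofs for Section~\ref{sec:pre}}\label{app:pre}

We use two propositions, both proved in Appendix~\ref{app:supp}. The first
contains everything that concerns dependence between tokens.

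\begin{proposition}[Exponential Moment]\label{prop:moment}
Fix a function $f(S,x)$, and suppose that
$G(S)=\EE_{x\sim\PP(\cdot\mid S)}e^{f(S,x)}$ is at most $3$ for every context $S$.
For any $u>0$, with probability at least $1-e^{-u}$,
\[
  \hE f\le\EE_\cD G-1+\frac{mu+3}{n}.
\]
\end{proposition}

\begin{proposition}[Net of Transformers]\label{prop:net}
Under Assumption~\ref{as:bounded}, $\log\PP_\theta(x\mid S)$ is Lipschitz in
$\theta\in\Theta$, uniformly in $(S,x)$. There is a set $\Theta_0\subset\Theta$ with
\[
  \log|\Theta_0|\le H:=10Dd_\Theta\log(3n\bar B)
\]
such that every $\theta\in\Theta$ has a $\theta_0\in\Theta_0$ with
$\sup_{S,x}|\log\PP_\theta(x\mid S)-\log\PP_{\theta_0}(x\mid S)|\le1/n$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
Put $\ell_\theta(S,x)=\log\big(\PP(x\mid S)/\PP_\theta(x\mid S)\big)$. Then
$\ell_\theta\le b$ by \eqref{eq:b}, and $\htheta$ minimizes $\hE\ell_\theta$. By
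continuity and compactness, some $\theta^*\in\Theta$ attains the infimum $\cA$.

\medskip\noindent\textbf{Step 1: Apply the exponential moment inequality twice.}

For $f=-\ell_\theta/2$, Lemma~\ref{lem:moments} gives $G\le1-\TV_\theta^2/2$.
Apply Proposition~\ref{prop:moment} with $u=H+\log(2/\delta)$ and take a union
bound over $\Theta_0$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:one}
  \EE_\cD\TV_\theta^2\le\hE\ell_\theta+\frac{2m(H+\log(2/\delta))+6}{n}
  \qquad\text{for all }\theta\in\Theta_0 .
\end{equation}
For $f=\ell_{\theta^*}/b$, we have $G\le e<3$, and Lemma~\ref{lem:moments} gives
$\EE_\cD G\le1+4\cA/b$. Apply Proposition~\ref{prop:moment} with
$u=\log(2/\delta)$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:two}
  \hE\ell_{\theta^*}\le4\cA+\frac{bm\log(2/\delta)+3b}{n}.
\end{equation}

\noindent\textbf{Step 2: Round the estimator to the net.}

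Suppose that both events hold, and let $\theta_0\in\Theta_0$ be the net point for
$\htheta$. Since $\PP_{\theta_0}\ge e^{-1/n}\PP_{\htheta}$, these two
distributions are within $1/n$ in total variation at every context. Therefore
\[
  \EE_\cD\TV_{\htheta}^2\le\EE_\cD\TV_{\theta_0}^2+\frac2n,\qquad
  \hE\ell_{\theta_0}\le\hE\ell_{\htheta}+\frac1n\le\hE\ell_{\theta^*}+\frac1n .
\]
Chaining these with \eqref{eq:one} and \eqref{eq:two} gives
\[
  \EE_\cD\TV_{\htheta}^2\le4\cA+\frac{2mH+(b+2)m\log(2/\delta)+3b+9}{n}.
\]
As $b,m\ge1$, this implies \eqref{eq:sharp}.

\medskip\noindent\textbf{Step 3: Recover the original form.}

Write $\Lambda=\log(1+n\bar B)\ge\log2$ and $\rho=\sqrt{\tmix/n}$. The definitions give
\[
  m\le5\tmix\Lambda,\qquad\log(3n\bar B)\le2\Lambda,\qquad
  Dd_\Theta\le(3h+D)\bar D\le3(1+h/\bar D)\bar D^2 .
\]
Take square roots in \eqref{eq:sharp} and use Jensen's inequality. For an
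absolute constant $C$,
\begin{equation}\label{eq:root}
  \EE_\cD\TV_{\htheta}\le2\sqrt{\cA}+C\sqrt{1+h/\bar D}\;\rho\bar D\Lambda
  +C\rho\sqrt{b\Lambda\big(1+\log(1/\delta)\big)} .
\end{equation}
By the arithmetic--geometric mean inequality, the last term is at most an
absolute multiple of $\sqrt b\,\rho(\Lambda+\log(1/\delta))$. This proves the
bound $O(\Delta_{\rm pre})$ with the stated constant and without the middle term.
\end{proof}

To confine $\sqrt b$ to the middle term instead, let $\delta\le1/2$. We may assume
$\rho\Lambda\le1$, since otherwise the generalization error in \eqref{eq:orig}
exceeds $1$. The last term of \eqref{eq:root} is then at most an absolute multiple
of $\sqrt{b\rho}\,\log(1/\delta)$, which is $\sqrt b$ times the middle term.

\section{Proofs for Section~\ref{sec:icl}}\label{app:icl}

\begin{proof}[Proof of Theorem~\ref{thm:icl}]
Each summand of the regret equals
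\[
  \log\frac{\PP(r_t\mid\pt_{t-1},z_*)}{\PP(r_t\mid\pt_{t-1})}+\ell_{\htheta}(\pt_{t-1},r_t).
\]
The first part is handled by the usual argument for Bayesian mixtures. Appending
a covariate or response $w$ to a text $S$ changes the log posterior mass of $z_*$
by $\log\big(\PP(w\mid S,z_*)/\PP(w\mid S)\big)$. This log mass starts at or above
$-\beta$ and never exceeds $0$, so the $2T$ increments sum to at most $\beta$. In
case (i), the conditional mean of a covariate increment is a KL divergence and so
is nonnegative. In case (ii), the covariate increments vanish. In both cases the
response increments have expected sum at most $\beta$.

For the second part, $e^y\ge1+y$ gives $y\le(1+y)(1-e^{-y})$ for $y\ge0$. Hence
$y\le(1+b)(1-e^{-y})_+$ for all $y\le b$. Taking $y=\ell_{\htheta}(S,x)$ and using
\eqref{eq:cover}, we get
\[
  \EE_{\PP_\icl}\ell_{\htheta}
  \le\kappa'(1+b)\,\EE_\cD\sum_x\big(\PP(x\mid S)-\PP_{\htheta}(x\mid S)\big)_+
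  =\kappa'(1+b)\,\EE_\cD\TV_{\htheta}.
\]
Add the two parts, and apply Theorem~\ref{thm:pre} and $1+b\le2b^*$.
\end{proof}

\section{Proofs of Supporting Propositions}\label{app:supp}

\subsection{Proof of Proposition~\ref{prop:moment}}

\begin{proof}
Call $\sup g-\inf g$ the oscillation of a function $g$. The means of $g$ under two
laws differ by at most its oscillation times their total variation distance. So
by \eqref{eq:mix}, conditioning on the state $\tmix$ steps earlier shrinks the
oscillation by a factor of at least $2$; this is the contraction argument of
\citet{dobrushin1956}. If $m<t\le\Tp$, then $m-1=\tmix\lceil\log_2n\rceil$. Since
$0\le G\le3$, the function $s\mapsto\EE[G(S_t)\mid S_{t-m+1}=s]$ has oscillation
at most $3/n$, and its mean is $\EE G(S_t)$. Put $a_t=\EE G(S_t)-1+3/n$. By the
Markov property,
\begin{equation}\label{eq:cond}
  \EE\big[e^{f(S_t,x_{t+1})}\,\big|\,S_1,\dots,S_{t-m+1}\big]\le1+a_t\le e^{a_t}.
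\end{equation}
For $t\le m$, the same bound holds with no conditioning.

Now split the data by the residue of $t$ modulo $m$:
\[
  Z_j=\sum_{i=1}^{\Np}\ \sum_{t\in[\Tp]:\ t\equiv j\ (\mathrm{mod}\ m)}
  \big(f(S_t^i,x_{t+1}^i)-a_t\big),\qquad j\in[m].
\]
Within trajectory $i$, the terms of $Z_j$ before time $t$ are functions of
$S_1^i,\dots,S_{t-m+1}^i$, and there are none when $t\le m$. Different
trajectories are independent. Removing the terms one at a time, latest first,
with \eqref{eq:cond} therefore gives $\EE e^{Z_j}\le1$. By convexity,
\[
  \EE\exp\Big(\frac1m\sum_{j=1}^mZ_j\Big)\le\frac1m\sum_{j=1}^m\EE e^{Z_j}\le1 .
\]
By Markov's inequality, $\sum_jZ_j\le mu$ with probability at least $1-e^{-u}$.
This is the claim, because $\sum_jZ_j=n(\hE f-\EE_\cD G+1)-3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:net}}

\begin{proof}
Let $\|\theta\|$ be the largest ratio of the norm of a parameter block to its
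bound, so that $\Theta$ is the unit ball of a norm on $\RR^{d_\Theta}$. Run two
networks $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|\le\varepsilon$ on the
same context. Each has $2D+1$ stages: $D$ attention stages, $D$ feed-forward
stages, and the output. The input of every stage has $\|\cdot\|_{\rm row}\le R$.

Suppose that the two inputs of a stage differ by at most $\eta\ge\varepsilon$ in
$\|\cdot\|_{\rm row}$. Then every input and weight of that stage changes by at most
$\eta$ times its bound. By \eqref{eq:norms} and telescoping, a product of $j$ such
factors changes by at most $j\eta$ times the product of their bounds. Inserting
$\mathtt{ReLU}$ or $\Pi$ does not affect this, as both are $1$-Lipschitz and fix $0$.
\begin{itemize}
  \item \emph{Attention.} Each score changes by at most $4R^2B_QB_K\eta$. By
  Lemma~\ref{lem:softmax}, each row of attention weights changes by at most twice
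  that in $\ell_1$. Each value vector has norm at most $RB_V$ and changes by at most
  $2RB_V\eta$. With the residual term, each output row changes by at most
  \[
    h(8R^3B_QB_KB_V+2RB_V)\eta+2R\eta\le12\bar B^3\eta .
  \]
  \item \emph{Feed-forward.} Each output row changes by at most
  $(3RB_{A,1}B_{A,2}+2R)\eta\le5\bar B\eta$.
  \item \emph{Output.} Each logit changes by at most $2RB_A\eta/\tau$. By
  Lemma~\ref{lem:softmax}, each log-probability changes by at most $4\bar B\eta$.
\end{itemize}
Every stage thus multiplies $\eta$ by at most $(3\bar B)^3$. Starting from
$\eta=\varepsilon$ and using $3(2D+1)\le9D$, we obtain
\[
  |\log\PP_\theta(x\mid S)-\log\PP_{\theta'}(x\mid S)|\le(3\bar B)^{9D}\varepsilon .
\]
Take $\varepsilon=(3\bar B)^{-9D}/n$, and let $\Theta_0$ be a maximal subset of
$\Theta$ with pairwise distances greater than $\varepsilon$. Every point of $\Theta$
is within $\varepsilon$ of $\Theta_0$. The balls of radius $\varepsilon/2$ around
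the points of $\Theta_0$ are disjoint and lie in $\frac32\Theta$. Comparing volumes
gives $|\Theta_0|\le(3/\varepsilon)^{d_\Theta}\le e^H$.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:moments}
Let $p,q$ be distributions on a finite set with $\ell=\log(p/q)\le b$, where
$b\ge1$. Then
\[
  \EE_pe^{-\ell/2}\le1-\tfrac12\TV(p,q)^2,\qquad
  \EE_pe^{\ell/b}\le1+\tfrac4b\KL(p\|q).
\]
\end{lemma}
\begin{proof}
We have $\EE_pe^{-\ell/2}=\sum\sqrt{pq}$. The first bound follows from the
Cauchy--Schwarz inequality:
\[
  4\TV(p,q)^2\le\sum(\sqrt p-\sqrt q)^2\sum(\sqrt p+\sqrt q)^2\le8\Big(1-\sum\sqrt{pq}\Big).
\]
For the second, let $\phi(y)=4y+3(e^{-y}-1)-b(e^{y/b}-1)$. Its derivative
$\phi'(y)=4-3e^{-y}-e^{y/b}$ is concave, with $\phi'(0)=0$ and
$\phi'(b)\ge4-3/e-e>0$. So $\phi'\le0$ on $(-\infty,0]$ and $\phi'\ge0$ on $[0,b]$,
which gives $\phi(\ell)\ge\phi(0)=0$. Take the expectation under $p$, and use
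$\EE_p\ell=\KL(p\|q)$ and $\EE_pe^{-\ell}\le1$.
\end{proof}

\begin{lemma}\label{lem:softmax}
If $p=\softmax(v)$, $q=\softmax(w)$, and $\|v-w\|_\infty\le s$, then
$\|\log p-\log q\|_\infty\le2s$ and $\|p-q\|_1\le2s$.
\end{lemma}
\begin{proof}
Both terms of $\log p_j=v_j-\log\sum_ke^{v_k}$ change by at most $s$ when $v$ is
replaced by $w$. For the second bound, sum over $j$ the inequality
$|p_j-q_j|\le\frac12(p_j+q_j)|\log p_j-\log q_j|$, which is $\tanh y\le y$ at
$y=\frac12|\log p_j-\log q_j|$.
\end{proof}

\end{document}
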